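# Loss and Return of Pure Equilibrium in Two-Player Diffusion Games on Near-Critical Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-player competitive diffusion game, with one seed per player, on the Erdős–Rényi graph $G(n,p)$ with $p=(1+\varepsilon)/n$, where $|\varepsilon|\le n^{-\delta}$ for some fixed $\delta>0$. We show that the birth of the giant component destroys pure-strategy Nash equilibrium, and that equilibrium returns at a second, later threshold. With high probability, the game has a pure equilibrium if $\varepsilon^3n\to-\infty$, has none if $n^{-1/3}\ll\varepsilon\ll n^{-1/4}$, and has exactly one, up to exchanging the players, if $\varepsilon\gg n^{-1/4}$. In the last two cases we first show that only one pair of vertices can be an equilibrium. Whether this pair is stable then depends on whether the trees hanging on the boundary between the two territories obey a law of large numbers.

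**Keywords:** Competitive diffusion game, pure-strategy Nash equilibrium, Erdős–Rényi graphs, giant component, threshold.

## I. Introduction

Two firms that promote rival products by word of mouth must each decide where in a social network to begin. The competitive diffusion game of Alon, Feldman, Procaccia and Tennenholtz [1] is one of the simplest models of this decision, and much of the work on it asks which networks admit a pure-strategy Nash equilibrium. With two players, an equilibrium always exists on a tree [2], but need not exist even on a graph of diameter two [3]. Further graph classes are treated in [4], [5].

Etesami and Başar [6] proved that deciding existence is NP-hard when the number of players is part of the input. They proposed Erdős–Rényi graphs as a more tractable setting, and studied the utilities of randomly placed seeds above the connectivity threshold. They also asked which networks admit an equilibrium for two players. Competition from given or random seeds has been analyzed on several other random graphs [7]–[9], and [10] studies strategic seeding in a limit game over communities. These works estimate the sizes of the territories. Exact equilibrium is a finer matter, since a gain of one vertex is enough to break it.

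In this paper we study exact pure equilibria of the two-player, single-seed game on $G(n,(1+\varepsilon)/n)$, assuming $|\varepsilon|\le n^{-\delta}$ for an arbitrary fixed $\delta>0$. We prove that, with high probability:

- an equilibrium exists if $\varepsilon^3n\to-\infty$ (Proposition 1, which is easy);
- no equilibrium exists if $\varepsilon^3n\to\infty$ and $\varepsilon^4n\to0$ (Theorem 4);
- exactly one exists, up to exchanging the players, if $\varepsilon>0$ and $\varepsilon^4n\to\infty$ (Theorem 5).

Thus nonexistence is typical over a whole range of densities, and the probability of existence is not monotone in $p$. To our knowledge, no range in which this game on $G(n,p)$ typically lacks a pure equilibrium was known before. We do not treat the windows where $\varepsilon^3n$ is bounded or $\varepsilon^4n$ is of order one.

The exponent $1/4$ arises as follows. The giant component has two best seeds, and no other pair can be an equilibrium. Their territories meet on about $\varepsilon^3n$ paths. Moving a seed by one step gains ground on a minority of these paths and loses ground on the rest, so it is a bad move on average. However, each vertex that changes hands carries a tree whose size has mean about $\varepsilon^{-1}$ and variance about $\varepsilon^{-3}$. The average prevails only when $\varepsilon^3n\gg\varepsilon^{-1}$.

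We rely on the description of the young giant component by Ding, Kim, Lubetzky and Peres [11]. The scale $n^{-1/4}$ appears there for a different reason: it is where the kernel stops being cubic.

Section II describes the game and settles the subcritical case. Section III estimates territories in the giant component, and Section IV reduces the problem to one pair of seeds. Sections V and VI prove nonexistence and existence, and Section VII concludes.

**Notations and Conventions:** We write $d(x,y)$ for graph distance and "whp" for "with probability tending to one". Equilibria are always pure. We may assume $\delta<1/4$. The positive constants $c,C$ may change from line to line. They may depend on $\delta$ and on the constants $\theta,K,\eta$ fixed below.

## II. Competitive Diffusion Game

### A. Game Model

Players $A$ and $B$ choose seeds $a$ and $b$, which adopt their types at time $0$. If $a=b$, that vertex turns gray. At each later step, an uninfected vertex with neighbors of exactly one type adopts that type, and one with neighbors of both types turns gray. Gray vertices transmit nothing. The utility $U(a,b)$ of the player at $a$ is the final number of vertices of that player's type. The profile $(a,b)$ is an *equilibrium* if $U(a',b)\le U(a,b)$ and $U(b',a)\le U(b,a)$ for all $a',b'$.

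We also need sources with delays. Let $S$ be a set of vertices, and give each half-edge $h$ at $S$ a type and an integer time $t(h)$. The half-edge acts on its neighbor like a vertex that adopted this type at time $t(h)$. For $z\notin S$, let $D_A(z)$ be the minimum of $t(h)$ plus path length, over paths to $z$ that begin with a half-edge $h$ of type $A$ and do not return to $S$. Define $D_B$ likewise. The following is [6, Lemma 1] with delays.

**Lemma 1.** *If $D_A(z)<D_B(z)$, then $z$ adopts $A$ at time $D_A(z)$, and symmetrically for $B$. Hence the set adopting $A$ lies between $\{D_A<D_B\}$ and $\{D_A\le D_B\}$. In the game itself, the same holds with $d(a,\cdot)$ and $d(b,\cdot)$.*

*Proof.* No vertex adopts a type before that type can arrive. Every vertex on a fastest $A$-path to $z$ satisfies the same strict inequality as $z$. Induction along the path gives the claim. ∎

### B. Subcritical Random Graphs

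**Proposition 1.** *If $\varepsilon\to0$ and $\varepsilon^3n\to-\infty$, then whp the game on $G(n,(1+\varepsilon)/n)$ has an equilibrium.*

*Proof.* Whp the two largest components are trees, each with $(2+o(1))\varepsilon^{-2}\ln(|\varepsilon|^3n)$ vertices [13, Ch. 5]. Place one seed at a centroid of each. A player who moves into the opponent's tree gets at most half of it, and no third component is larger than the player's own. ∎

## III. Diffusion over the Giant Component

From now on $0<\varepsilon\le n^{-\delta}$ and $\varepsilon^3n\to\infty$. Whp the largest component has $(2+o(1))\varepsilon n$ vertices and all others have $o(\varepsilon n)$ [13, Ch. 5].

### A. Structure of the Giant Component

Let $\mu<1$ satisfy $\mu e^{-\mu}=(1+\varepsilon)e^{-1-\varepsilon}$, and put $q=1-\mu$. Build a random graph $\mathcal C$ in three steps.

1. Let $\Theta$ be normal with mean $1+\varepsilon-\mu$ and variance $1/(\varepsilon n)$. Take $n$ independent Poisson$(\Theta)$ variables and keep those that are at least $3$, conditioning their sum to be even. The *kernel* is the random multigraph with these degrees, generated by the configuration model.
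2. Replace each kernel edge $e$ by a path of independent length $\ell_e$, where $\mathbb P(\ell_e=j)=q\mu^{j-1}$ for $j\ge1$. The result is the *core*.
3. Attach an independent Poisson$(\mu)$ Galton–Watson tree $T_z$ to each core vertex $z$.

**Theorem 2** ([11, Theorem 2 and Lemma 3.5]). *Every graph property that holds whp for $\mathcal C$ holds whp for the largest component of $G(n,p)$. Whp the kernel has $N=(4/3+o(1))\varepsilon^3n$ vertices and edge expansion bounded below by a positive constant.*

We work in $\mathcal C$ and condition on a typical degree sequence. By first moment estimates, the degrees are then at most $C$, and at most $N^{1-\delta/2}$ of them exceed $3$. Put

$$\lambda=-\ln\mu,\qquad L=\ln N,\qquad M=qN,$$

$$R=\lceil 1000\ln L/\lambda\rceil,\qquad r=\lambda R,\qquad Q=\lfloor L^{-40}/\lambda\rfloor .$$

Then $q\sim\lambda\sim\varepsilon\le N^{-\delta}$, $e^r\sim L^{1000}$ and $M\sim\frac43\varepsilon^4n$. We realize the lengths as $\ell_e=\lceil E_e/\lambda\rceil$, with independent $\mathrm{Exp}(1)$ variables $E_e$.

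The *mass* of a set $X$ of core vertices is $m(X)=\sum_{z\in X}|T_z|$. The probability that $|T_z|=k$ is $e^{-\mu k}(\mu k)^{k-1}/k!$, which has order $k^{-3/2}e^{-(1/2+o(1))q^2k}$. Thus $|T_z|$ has mean $1/q$ and variance at most $q^{-3}$, and

$$\mathbb E\,e^{t(|T_z|-1/q)}\le e^{Ct^2/q^3}\qquad(|t|\le cq^2),\tag{1}$$

$$cy^{-1/2}\le\mathbb P(|T_z|>y)\le Cy^{-1/2}\qquad(1\le y\le q^{-2}).\tag{2}$$

Fix a small $\theta>0$, which will tend to zero at the end of each proof. Let $\mathcal E$ be the event that the following hold.

- **(E1)** At least $c\min(k,N-k)$ kernel edges leave each set of $k$ kernel vertices.
- **(E2)** The core has $(\frac32+o(1))N/q$ vertices, and $|\mathcal C|=(\frac32+o(1))N/q^2$. Each kernel edge has length at most $L^2/q$ and mass at most $L^3/q^2$.
- **(E3)** Each ball of radius $20R$ has at most $L^C$ kernel vertices. No connected set of $L$ or more kernel edges has all its lengths at most $Q$.
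- **(E4)** There are numbers $\Xi_x\ge0$ with $\sum_x\Xi_x^2\le CN$ such that, for every connected set $\mathcal Z$ of kernel vertices containing $x$, the edges meeting $\mathcal Z$ have total length at most $(C|\mathcal Z|+\Xi_x)/\lambda$.

We have $\mathbb P(\mathcal E)\ge1-\theta-o(1)$. Indeed, (E1) is part of Theorem 2, and (E2) follows from (1) and Chernoff bounds. Balls are dominated by a continuous-time branching process with bounded offspring, run for time $20r$. At most $C^j$ connected sets of size $j$ contain a given vertex. Union bounds over these sets give the rest of (E3), and show that the least admissible $\Xi_x$ has an exponential tail. Markov's inequality then gives (E4).

### B. Sizes of the Territories

A *start* is a set $S$ of at most three kernel vertices, with a type and a time in $[-R,R]$ for each kernel half-edge at $S$. We explore the kernel from a start, by a discrete version of the procedure in [12].

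Put $\tau=\min(D_A,D_B)$. A kernel vertex $x\notin S$ is *found* at time $\tau(x)$. Among the half-edges at $x$ through which a fastest path arrives, the one with the smallest label gives its parent edge. The parent edges form a forest rooted at the half-edges of $S$. The *side* of a vertex, and of its half-edges, is the type of its root. Kernel edges outside the forest are called *extra*.

For $t\ge R$, let $k_t$ be the number of vertices found by time $t$, including $S$. A half-edge at such a vertex is *open* if its edge leads to a vertex not yet found. Let $Z_t$ be the number of open half-edges. The $\sigma$-field $\mathcal F_t$ records the found vertices, their times and parent edges, and which of their half-edges are paired together. We use three consequences of the construction.

- **(F1)** Given $\mathcal F_t$, the open half-edges are paired uniformly with half-edges of unfound vertices. Their remaining lengths and the lengths of untouched edges are independent geometric variables.
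- **(F2)** Given $\mathcal F_\infty$, each extra edge is subject only to a lower bound $\ell_e\ge c_e$. So the variables $g_e=\ell_e-c_e$ are independent, with $\mathbb P(g_e=j)=q\mu^j$ for $j\ge0$. If $e=xy$ does not meet $S$, then $c_e-|\tau(x)-\tau(y)|\in\{0,1\}$.
- **(F3)** One may instead reveal the partners of all half-edges of a vertex as soon as it is found. For the first $k\le cN$ vertices, this reveals at most $Ck$ partners. Each lies at a previously seen vertex with conditional probability at most $Ck/N$, and at a vertex of degree above $3$ with conditional probability at most $CN^{-\delta/2}$. The number of extra edges among these $k$ vertices is at most the number of partners of the first kind.

Part (i) of the next lemma is a quantitative form of the urn argument used for competing growth in [7], [8].

**Lemma 2.** *Fix a start.*

*(i) Let $\varphi$ be the fraction on side $A$ among the vertices found by time $R$. Outside an event of probability $O(N^{-10})$, if $\mathcal E$ holds and $k_R\ge L^{400}$, then*
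$$m\{D_A<D_B\}\le(\varphi+L^{-100})|\mathcal C| .$$

*(ii) Let $h$ be open at time $t\ge R$, and let $J_h$ be the number of vertices whose forest path uses $h$. Then $\mathbb E[J_h^2\mathbf 1_{\mathcal E}\mid\mathcal F_t]\le C(N/k_t)^2$.*

*Proof.* In step $s\to s+1$, each open half-edge is replaced by a bounded number of open half-edges, and it may become a parent edge. At most $C\nu_s$ half-edges are affected, where $\nu_s=k_{s+1}-k_s$. By (F1) these outcomes are exchangeable. Moreover, if the identities of the open half-edges are forgotten, the future depends only on their number and on the set of unfound vertices.

We therefore condition on $\mathcal F_t$, and on the sets of unfound vertices and the multisets of outcomes in all later steps. The outcomes are then assigned to the open half-edges by independent uniform permutations. By (E1) we may assume $Z_s\ge c\min(k_s,N-k_s)$.

Fix a family of half-edges open at time $t$, and let $\varphi_s$ be the fraction of the half-edges open at time $s$ that descend from it. This is a martingale. Each increment is a bounded linear combination of centered hypergeometric variables with at most $C\nu_s$ draws, divided by $Z_{s+1}$. It has conditional variance at most $C\varphi_s\nu_s/Z_{s+1}^2$, and it is sub-Gaussian with variance parameter $C\nu_s/Z_{s+1}^2$.

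Let $\rho\ge1$ be the largest ratio $(N-k_s)/(N-k_{s+1})$ over $s\ge t$ with $k_{s+1}<N$. Telescoping gives

$$\sum_{t\le i<s}\frac{\nu_i}{Z_{i+1}^2}\le C\Big(\frac1{k_t}+\frac\rho{N-k_s}\Big).\tag{3}$$

When $j$ vertices remain, the next step that finds any of them finds more than half with probability at most $2^{Cj}q^{j/2-1}$. Hence $\mathbb P(\rho>y\mid\mathcal F_t)\le e^{-y}$ for $y\ge4$.

For (i), take $t=R$ and the family on side $A$. Each of the following estimates fails with probability $O(N^{-10})$. By (E3) and (F3), at most $L$ extra edges or vertices of degree above $3$ appear by time $R$, so $\varphi_R=\varphi+O(L^{-399})$. By (3) and the maximal Azuma inequality, $\varphi_s=\varphi+O(L^{-150})$ as long as $N-k_s\ge\sqrt N$.

In step $s$, side $A$ gains a hypergeometric number of vertices with mean $\nu_s\varphi_s$. So it ends with $(\varphi+O(L^{-150}))N$ vertices. The same estimate holds for its number of extra half-edges, because a rooted tree of $j$ cubic vertices has $j+1$ of them.

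Give each interior vertex of a kernel edge the side of an end from which it is reached first. The set $X$ of core vertices on side $A$ contains $\{D_A<D_B\}$, and

$$|X|=\sum_s\varphi_sZ_s+\tfrac12\sum g_e+O\big(N+\sqrt N L^2/q\big).$$

The first sum is over $s\ge R$ with $N-k_s\ge\sqrt N$, and the second is over the extra half-edges on side $A$. The analogous formula holds for side $B$. By (F2) and a Chernoff bound, $X$ is a fraction $\varphi+O(L^{-150})$ of the core. By (1), the masses of $X$ and of the core are within $N^{2/3}/q^2$ of their conditional means. This proves (i).

For (ii), take the family $\{h\}$ and put $k'=\min(k_t,N-k_t)$. Then $\varphi_t\le C/k'$, and (3) gives

$$\mathbb E\varphi_s^2\le\frac C{k'}\Big(\frac1{k'}+\frac\rho{N-k_s}\Big).$$

The contribution of step $s$ to $J_h$ has conditional mean $\nu_s\varphi_s$ and no larger variance. Since $\sum_s\nu_s(N-k_s)^{-1/2}\le2\sqrt{N-k_t}$, we get

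$$\|J_h\|_2\le\sum_s\nu_s\|\varphi_s\|_2+\sqrt{(N-k_t)\varphi_t}\le C\sqrt\rho\,\frac{N-k_t}{k'}\le C\sqrt\rho\,\frac N{k_t}.$$

Square this and average over $\rho$. ∎

We shall apply (i) to at most $N^3L^C$ starts, all from a list that can be fixed in advance. We may therefore assume that it holds for all of them, and for both sides.

## IV. A Necessary Condition for Nash Equilibrium

In this section we show that only one pair of seeds can be an equilibrium. Lemma 2 suggests measuring a core vertex $a$ by its *score*

$$W(a)=e^{-r}\,\#\{\text{kernel vertices within distance }R\text{ of }a\}.$$

Define $\Lambda$ by $N\,\mathbb P(\Gamma>\Lambda)=1$, where $\Gamma$ is a sum of three independent $\mathrm{Exp}(1)$ variables. Then $\Lambda\sim L$, and $N\,\mathbb P(\Gamma>\Lambda+y)\to e^{-y}$ for fixed $y$. We first describe the two highest peaks of the score.

**Lemma 3.** *There are constants $K,\eta>0$ such that, with probability at least $1-\theta-o(1)$, there are kernel vertices $u,v$ with*
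$$d(u,v)>9R,\qquad \Lambda-K\le W(v)\le W(u)-\eta\le\Lambda+K,$$
*for which each $w\in\{u,v\}$ satisfies (a)–(c), and (d) holds.*

*(a) The ball of radius $10R$ about $w$ in the core is a tree whose kernel vertices are cubic. The three edges at $w$ have length at least $L^{-2}/\lambda$. Each kernel edge meeting the ball of radius $R$ has length at most $4R$.*

*(b) There are $\alpha_1,\alpha_2,\alpha_3\le\frac12-\eta$ with sum $1$ such that, for $R/2\le t\le2R$, the $i$th branch at $w$ has $(\alpha_iW(w)+O(L^{-100}))e^{\lambda t}$ kernel vertices within distance $t$ of $w$.*

*(c) Each core vertex $a$ with $d(a,w)\le9R$ satisfies*
$$W(a)\le W(w)\big(1-\eta(1-e^{-\lambda d(a,w)})\big)+O(L^{-100}).$$
*If also $d(a,w)\ge L^{-1/3}/\lambda$, then at most $3\sqrt Le^r$ of the vertices counted by $W(w)$ lie behind $a$, as seen from $w$.*

*(d) Each core vertex farther than $9R$ from both $u$ and $v$ has score at most $W(v)-\eta$.*

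*Proof.* *Step 1: The limiting tree.* Let $\mathbb T$ be the 3-regular tree with independent $\mathrm{Exp}(1)$ edge lengths, viewed as a metric space. Leaving a vertex in one direction, let $Y(s)$ be the number of vertices met within distance $s$. This counts the births in a Yule process. By Kendall's theorem [14], the *weight* $y=\lim e^{-s}Y(s)$ of the direction is $\mathrm{Exp}(1)$, and given $y$, the process $Y(s)$ is a unit Poisson process evaluated at $y(e^s-1)$. Poisson tail bounds show that, outside an event of probability $N^{-20}$, we have $y\le L^2$ and

$$|Y(s)-ye^s|\le L^{-110}\max(e^s,e^{r/2})\quad\text{for all }s.\tag{4}$$

With probability $1-O(N^{-10})$, this holds for all directions at vertices within $L$ edges of the root, and no path of $L$ edges from the root is shorter than $13r$. We assume so below.

Weights are defined in the same way at interior points of edges. Let $\bar W(x)$ be the sum of the weights of all directions at a point $x$. This function is continuous. On each edge it has the form $y'e^{-s}+y''e^{s}$, so it is convex there. At the root, $W_0=y_1+y_2+y_3$ has the law of $\Gamma$, and the vector $(\alpha_i)=(y_i/W_0)$ is uniform on the simplex and independent of $W_0$.

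*Step 2: Descent from a peak.* Consider an edge of length $E$ directed away from the root, with weight $y$ at its beginning and weights $y',y''$ in the two directions that follow it. Then $y=e^{-E}(y'+y'')$. As $e^{-E}$ is uniform, $y$ and $\xi=y'+y''-y$ are independent $\mathrm{Exp}(1)$ variables, and they are independent of $y'/(y'+y'')$. Iterating, the variables $\xi$ of all edges are independent of each other and of $(y_1,y_2,y_3)$. Also $E=\ln(1+\xi/y)$.

Condition on root weights with $L/2\le W_0\le2L$. The following then hold with probability $1-o(1)$.

- The three edges at the root have length at least $2L^{-2}$.
- Each ray from the root meets $O(\ln L)$ edges within distance $10r$. Indeed, each branch of this ball has at most $L^C$ vertices. Its shape is a random binary search tree independent of the birth times, and so has logarithmic height [15].
- All those edges have $\xi\le C\ln L$, by a union bound over the $L^C$ edges of depth $O(\ln L)$.

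Follow a ray, and let $y(s)$ be the weight of the forward direction at distance $s\le10r$. It rises by $\xi$ along each edge and drops at each vertex, so its total rise is $O(\ln^2L)$. An edge that begins with weight at least $\sqrt L$ has length $O(\ln L/\sqrt L)$. Hence

$$y(s)\le2\sqrt L\qquad\text{for }s\ge\tfrac12L^{-1/3}.\tag{5}$$

If all $\alpha_i\le\frac12-\eta$, then $2y(s)\le(1-\eta)W_0$ throughout. Along the ray, $\bar W'=2y-\bar W$, and therefore

$$\bar W(s)\le W_0\big(1-\eta(1-e^{-s})\big).\tag{6}$$

If instead some $\alpha_i\ge\frac12+\eta$, then the $i$th neighbor of the root is at distance $o(1)$ and has $\bar W\ge W_0+\eta/L$.

*Step 3: Comparison with the kernel.* Explore the kernel, with lengths $E_e$, from a vertex or from both ends of an edge. Each active half-edge rings at rate one and is then paired with a uniform unpaired half-edge. A *defect* is a pairing that does not lead to a new cubic vertex. Starting vertices that coincide or are not cubic also count as a defect.

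Up to time $12r$ there are at most $L^C$ rings, except with probability $N^{-10}$. Each is a defect with conditional probability $O(N^{-\delta/2})$, whatever the clocks are. The same bound holds for a uniformly chosen starting vertex or edge. In the absence of defects we see a part of $\mathbb T$. Rounding changes the rescaled distances there by $O(\lambda L)$, so (4) gives $W=\bar W+O(L^{-105})$ within distance $9R$ of the starting vertices.

Defects do not occur near high scores. For a uniformly chosen edge, the first $L^C$ pairings contain a defect with probability at most $N^{-\delta/3}$, and more than $C$ defects with probability at most $N^{-10}$. Given a sequence of pairings with at most $C$ defects, the growth is dominated by a Yule process started from $C$ individuals. This reaches size $(1-\delta/8)Le^r$ by time $r$ with probability at most $L^CN^{-1+\delta/8}$. The product with $N^{-\delta/3}$ is $o(1/N)$.

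So whp each core vertex $a$ with $W(a)\ge(1-\delta/8)L$ lies on an edge whose exploration has no defect. For such $a$,

$$W(a)\le W(x)+o(1)\quad\text{for some kernel vertex }x\text{ with }d(a,x)\le R.\tag{7}$$

This follows from convexity if both ends of the edge are within distance $R$ of $a$, and from inclusion of the counted sets otherwise.

*Step 4: Choice of $u$ and $v$.* Call a kernel vertex *high* if its $r$-ball has no defect and its score is at least $\Lambda-K$. The expected number of high vertices tends to $e^K$. By Steps 1–3, whp every high vertex satisfies (a), and every high vertex with all $\alpha_i\le\frac12-\eta$ satisfies (b) and (c). For the last assertion of (a), note that $O(Le^r)$ edges leave the $r$-ball, and each continues for more than $2r$ with probability $e^{-2r}$.

Call $w$ a *peak* if it is high, $W(w)\ge\Lambda-K+1$, and each branch holds at most $2/5$ of the vertices counted by $W(w)$. This depends only on the $r$-ball. Its probability $p_0$ in $\mathbb T$ satisfies $Np_0\to c_0e^K$, for an absolute constant $c_0>0$. Take $\eta<1/20$, and let $X$ count the peaks satisfying (a)–(c). Then $\mathbb EX\sim Np_0$.

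By (a) and (c), each such peak has a strictly larger score than every other kernel vertex within distance $9R$. Two of them therefore have disjoint $r$-balls, and exploring both balls together gives $\mathbb EX(X-1)\le(Np_0)^2$. By Chebyshev's inequality, $X\ge2$ except with probability $O(e^{-K})+o(1)$. Some score exceeds $\Lambda+K$ with probability at most $e^{-K}+o(1)$. We now fix $K$ large.

The expected number of high vertices with $|\max\alpha_i-\frac12|\le\eta$ is $O(\eta e^K)+o(1)$. The expected number of pairs of high vertices more than $9R$ apart, with scores within $2\eta$, is $O(\eta e^{2K})+o(1)$. Fix $\eta$ so small that all the exceptional events have total probability at most $\theta+o(1)$.

Let $u$ be a kernel vertex of largest score. By the last sentence of Step 2, all its $\alpha_i$ are at most $\frac12-\eta$, so it satisfies (a)–(c). Let $v$ be a kernel vertex of largest score among those farther than $9R$ from $u$. Every peak counted by $X$, other than $u$, is eligible, so $W(v)\ge\Lambda-K+1$. By (c), no vertex at distance between $R$ and $9R$ from $u$ is high. Thus no close neighbor of $v$ has a larger score, and $v$ also satisfies (a)–(c).

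By the choice of $\eta$ we have $W(u)\ge W(v)+2\eta$. For the same reason, together with (c), each kernel vertex farther than $8R$ from both has score at most $W(v)-2\eta$. Now (7) gives (d). ∎

**Theorem 3.** *Let $0<\varepsilon\le n^{-\delta}$ and $\varepsilon^3n\to\infty$. Whp the giant component of $G(n,(1+\varepsilon)/n)$ contains two vertices $u,v$ such that:*

*(i) for every $b\ne u$, more than half of the giant component is strictly closer to $u$ than to $b$;*

*(ii) $U(u,v)$ and $U(v,u)$ are $(1+o(1))\varepsilon n$, and no deviation from $(u,v)$ gains more than $o(\varepsilon n)$;*

*(iii) no profile other than $(u,v)$ and $(v,u)$ is an equilibrium.*

*Proof.* Work in $\mathcal C$, with $u,v$ from Lemma 3. For $w\in\{u,v\}$ and $a\ne w$, let $\pi(a,w)$ be the fraction of $z\in\mathcal C$ with $d(a,z)\le d(w,z)$. By Lemma 1,
$$U(a,w)\le\pi(a,w)|\mathcal C|,\qquad U(w,a)\ge(1-\pi(a,w))|\mathcal C|.$$
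Put $j=\lceil3L^{-1/3}/\lambda\rceil$. We claim that, for core vertices $a$,

$$\pi(a,w)\le\begin{cases}\frac12-\frac\eta2,&0<d(a,w)\le j,\\[2pt] \frac12-cL^{-1/3},&j<d(a,w)\le3R,\\[2pt] \dfrac{W(a)}{W(a)+W(w)}+O(L^{-99}),&d(a,w)>3R.\end{cases}\tag{8}$$

In the first case, let $a$ lie in branch $i$. Use the start $S=\{w\}$ in which half-edge $i$ has type $A$ and time $-j-1$, and the other two have type $B$ and time $0$. If $d(a,z)\le d(w,z)$, then a shortest path from $a$ to $z$ avoids $w$, so $D_A(z)<D_B(z)$. By (b), $\varphi=\alpha_i+o(1)$, and Lemma 2 applies.

In the other two cases, put $Q_0=\lfloor L^{-200}/\lambda\rfloor$ and take a kernel edge containing $a$. Let $S$ consist of $w$ and those ends $x$ of this edge with $d(a,x)\le d(w,x)$. The half-edges at $w$ have type $B$ and time $Q_0$. Those at $x$ have type $A$, and their time is $d(a,x)$ rounded up to a multiple of $Q_0$, or $R$ if that is smaller.

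A core vertex $z$ off this edge with $d(a,z)\le d(w,z)$ has $D_A(z)<D_B(z)$. The edge itself has negligible mass by (E2). By time $R$, side $A$ finds at most $W(a)e^r$ vertices. Side $B$ finds every kernel vertex $y\neq w$ with $d(w,y)\le R-Q_0$ and $d(a,y)>d(w,y)+Q_0$.

In the third case there are $(W(w)+O(L^{-100}))e^r$ such vertices $y$. In the second case the condition can fail only behind the point at distance $\lceil L^{-1/3}/\lambda\rceil$ from $w$ towards $a$. So (c) leaves at least $(W(w)-4\sqrt L)e^r$ of them, while $W(a)\le W(w)-\eta L^{2/3}$. Lemma 2 now gives (8).

Put $\beta=W(u)/(W(u)+W(v))$, so that $c/L\le\beta-\frac12\le C/L$. By (8), the utilities at $(u,v)$ are the fractions $\beta+O(L^{-99})$ and $1-\beta+O(L^{-99})$ of $|\mathcal C|$. Together with (c) and (d), (8) also gives $\pi(a,u)<\frac12$ and $\pi(a,v)\le\frac12+o(1)$ for all core vertices $a$ different from the respective seed.

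Let $\{w,w'\}=\{u,v\}$. If $d(a,w)>3R$ and $d(a,w')>Q/10$, then (c) and (d) give $W(a)\le W(w')-cL^{-39}$. Hence, in all three cases of (8),

$$U(a,w)<U(w',w)\quad\text{for each core vertex }a\text{ with }d(a,w')>Q/10.\tag{9}$$

Suppose next that $a\in T_{a_0}\setminus\{a_0\}$. If $a_0=w$, then $\pi(a,w)=o(1)$. Otherwise every $z$ with $d(a,z)\le d(w,z)$ is strictly closer to $a_0$ than to $w$. Thus $\pi(a,w)\le\pi(a_0,w)$ and $U(a,w)\le U(a_0,w)$. This proves (i) and (ii) in $\mathcal C$.

Let $(a,b)$ be an equilibrium, named so that $U(a,b)\le|\mathcal C|/2$. Then $b=u$, since otherwise moving from $a$ to $u$ would earn more than half. So $a$ is a best response to $u$. By (9), the root of the tree containing $a$ is within distance $Q/10$ of $v$. The player at $u$ earns at most $|\mathcal C|-U(v,u)=(\frac12+o(1))|\mathcal C|$. If $a\ne v$, this player could move to $v$ and earn at least $(\frac12+\frac\eta2)|\mathcal C|$, by (8) and the preceding paragraph. Hence $a=v$.

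Letting $\theta\to0$ and using Theorem 2 transfers these statements to the giant component. By (i) and (ii), a player can always secure $(1+o(1))\varepsilon n$ there. The other components are therefore irrelevant, and the equilibria of $G(n,p)$ are exactly those of its giant component. ∎

**Remark 1.** The diffusion game is compared in [6] with the Voronoi game [16], where ties are shared and the players may choose the same vertex. In the range of Theorem 3, part (i) shows that $(u,u)$ is whp an equilibrium of the Voronoi game on the giant component. Theorem 4 will thus separate the two games.

By (9), it remains only to examine moves of $h\le Q/10$ steps along a kernel edge at $u$ or $v$. We describe the moves from $u$. Since $W(u)\sim W(v)$, those from $v$ are treated identically.

Take $S=\{u,v\}$, with type $B$ and time $0$ at $v$, and type $A$ at $u$. Single out one half-edge at $u$. Let $\Psi(s_1,s_2)$ be the mass adopting $A$ when this half-edge has time $-s_1$ and the other two have time $-s_2$. If $a_h$ lies $h$ steps along the chosen edge, then

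$$U(a_h,v)-U(u,v)=\Psi(h,-h)-\Psi(0,0).\tag{10}$$

The next lemma allows us to regard $u$ and $v$ as fixed. For any two kernel vertices $u,v$ and $0\le t_0\le Q$, the *reference start* gives time $t_0$ to the half-edges at $u$ and time $0$ to those at $v$. Let $\mathcal H\in\mathcal F_R$ be the event that, by time $R$:

- no extra edge and no vertex of degree above $3$ has appeared;
- all six edges at $u$ and $v$ have become parent edges;
- each side has found at least $(\Lambda-K-1)e^r$ vertices.

**Lemma 4.** *Fix $t_0$. Suppose that for each pair $(u,v)$ an event $\mathcal B_{uv}$ satisfies $\mathbb P(\mathcal B_{uv}\cap\mathcal E\mid\mathcal F_R)\le\gamma$ on $\mathcal H$. Then the probability that $\mathcal E$ and the conclusions of Lemma 3 hold, and that $\mathcal B_{uv}$ occurs for the pair of that lemma, is at most $C\gamma$.*

*Proof.* That pair satisfies $\mathcal H$, by (a) and (b). For a fixed pair, comparison with two independent copies of $\mathbb T$ gives $\mathbb P(\mathcal H)\le C/N^2$. Sum over all pairs. ∎

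## V. Nonexistence of Equilibrium below the Threshold

The argument begins by averaging over the directions in which a seed can move, in the spirit of the degree condition in [6, Section V].

**Theorem 4.** *If $\varepsilon^3n\to\infty$ and $\varepsilon^4n\to0$, then whp the two-player, single-seed diffusion game on $G(n,(1+\varepsilon)/n)$ has no pure-strategy Nash equilibrium.*

*Proof.* Here $M\to0$. By Theorem 3, it suffices to rule out $(u,v)$. Use the reference start with $t_0=0$, and put $\Delta=D_A-D_B$.

Consider the three moves of length $h$ from $u$. By (10) and Lemma 1, a vertex with $\Delta<h$ is won after at least one of them, and a vertex with $\Delta<-h$ is won after all three. Before moving, only vertices with $\Delta\le0$ are won. So if no move is profitable, then $m\{\Delta<h\}+2m\{\Delta<-h\}\le3m\{\Delta\le0\}$, that is,

$$m\{0<\Delta<h\}\le2\,m\{-h\le\Delta\le0\}.\tag{11}$$

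Fix a large integer $I$ and put $H=2I^{2I}+1$. We bound the probability that (11) holds for all $h\le H$, for a fixed pair satisfying $\mathcal H$.

By (F2), all extra edges have $g_e>H$ with conditional probability $1-O(MH)=1-o(1)$. A path that traverses a whole extra edge then reaches each later vertex $z$ after time $\tau(z)+H$. So vertices with $|\Delta|\le H$ occur only on extra edges joining the two sides. Along such an edge, the difference between the arrival times from its two ends runs in steps of two from below $-H$ to above $H$. Thus $\Delta$ takes there every value of one parity in $[-H,H]$ exactly once.

Let $\chi$ be the number of these edges. On $\mathcal E$ the kernel is connected, so $1\le\chi\le CN$. Condition on the core. For $h=2j+1$, the left side $X_j$ of (11) is a sum of $j\chi$ independent tree sizes. The mass $Y_j$ on the right is a sum of $(j+1)\chi$ further ones.

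By (2) and Markov's inequality for truncated variables, a sum of $k$ tree sizes exceeds $y\le q^{-2}$ with probability at most $Ck/\sqrt y$. Put $j_i=I^{2i}$ and $y_i=C_0(j_i\chi)^2$, with a large absolute constant $C_0$. Since $M\to0$, we have $y_i=o(q^{-2})$ for $i\le I$. The events

$$X_{j_i}-X_{j_{i-1}}>4y_i\quad\text{and}\quad Y_{j_i}-Y_{j_{i-1}}\le y_i,\qquad 1\le i\le I,$$

are independent. Each has probability at least $c$, because by (2) a single tree exceeds $4y_i$ with probability at least $c/(j_i\chi)$. Also $\mathbb P(Y_{j_{i-1}}>y_i)\le C/I^2$. Hence $X_{j_i}>2Y_{j_i}$ for some $i$, except with probability $(1-c)^I+C/I$.

By Lemma 4, an equilibrium exists with probability at most
$$2\theta+C\big((1-c)^I+1/I\big)+o(1).$$
Let $I\to\infty$ and then $\theta\to0$, and apply Theorem 2. ∎

## VI. Existence of Equilibrium above the Threshold

In this section $M\to\infty$. We must show that every short move loses. Lemma 2 is too coarse for this, since one step changes the utility by a fraction of order $\varepsilon$. There are also two effects that were absent in Section V: whole subtrees of the kernel change hands, and gray kernel vertices block the subtrees behind them.

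We first show that the utility is approximately linear in the starting times at every scale from $1$ to $Q$, with slopes that do not depend on the scale. We then determine the slopes at scale $Q$, where Lemma 2 is accurate enough.

Fix a pair $u,v$, a half-edge at $u$, and a reference start. Put $\Phi(s_1,s_2)=\Psi(s_1-t_0,s_2-t_0)$, and define
$$\omega=\omega(H)=\min\big((MH)^{1/10},L^2\big).$$

**Lemma 5.** *Let $M\to\infty$. There are $\mathcal F_\infty$-measurable numbers $\kappa_1,\kappa_2$ with the following property. For fixed $\zeta\in(0,1)$, any $1\le H\le Q$ and any $s,s'\in\{1,\dots,H\}^2$, on $\mathcal H$ we have*

$$\mathbb P\Big(\mathcal E,\ \Big|q\big(\Phi(s)-\Phi(s')\big)-\sum_{i=1}^2\kappa_i(s_i-s_i')\Big|>\zeta NH\ \Big|\ \mathcal F_R\Big)\le\frac C{\zeta\omega}.$$

*Proof.* The forest and the times $\tau$ refer to the reference start. Split side $A$ into *class* $1$, descending from the chosen half-edge, and class $2$, descending from the other two. We repeatedly use $qH\le L^{-40}$ and $\omega\le L^2$.

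Write each extra edge as $e=x_ey_e$, where $t_e:=\tau(x_e)\ge\tau(y_e)$. On $\mathcal H$ we have $t_e>R$. Count each vertex among its own ancestors, and make the following definitions.

- The *head* of $e$ consists of the ancestors $x$ of $x_e$ or $y_e$ with $\tau(x)\ge t_e-H$.
- The *zone* $\mathcal Z_e$ consists of all descendants of the head. It is connected in the kernel.
- The *size* of $e$ is $\psi_e=|\mathcal Z_e|+\lambda\sum_fc_f$. The sum is over the kernel edges meeting $\mathcal Z_e$, with $c_f=\ell_f$ for forest edges.
- The edge $e$ is *simple* if it is not a loop and its head is $\{x_e\}$. It is *small* if it is simple and $\psi_e\le\omega^4$.

All of these are determined by $\mathcal F_\infty$.

*Step 1: Sizes of the zones.* We claim that, on $\mathcal E$ and outside an event of conditional probability $C/\omega$,

$$\sum_e\psi_e\le2\omega N,\qquad\sum_{e\text{ not small}}\psi_e\le2N/\omega.\tag{12}$$

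Expectations in this step are conditional on $\mathcal F_R$ and restricted to $\mathcal E$. By (F3), the expected number of extra edges with $k_{t_e}\le k$ is at most $Ck^2/N$. The zone of a simple edge consists of $x_e$ and the descendants of at most $C$ half-edges open at time $t_e$. Lemma 2(ii), summed over dyadic values of $k$, gives

$$\mathbb E\sum_{e\text{ simple}}|\mathcal Z_e|^{3/2}\le C\sum_k\frac{k^2}N\Big(\frac Nk\Big)^{3/2}\le CN.$$

By (E4), the same bound holds with $\psi_e$ in place of $|\mathcal Z_e|$.

For an arbitrary $e$, the part of its zone found by time $t_e$ consists of at most two trees whose edges have length at most $H$. By (E3) it has $O(L)$ vertices. The same argument therefore gives $\mathbb E\sum_e\psi_e^{3/2}\le CL^{3/2}N$.

If $e$ is not simple, then some edge at $x_e$ has its ends found within $H$ steps of each other. Condition also on the kernel, and consider a non-loop edge with neither end found by time $R$. When the first end is found, the other is found in the same step with probability $O(q)$. Otherwise it can be found in the next $H$ steps only if one of its edges has remaining length at most $H$, which has probability $O(qH)$. The excluded edges number at most $L^C$ in expectation. Hence the expected number of non-simple edges is $O(NL^{-40})$.

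Hölder's inequality now gives $\mathbb E\sum_{e\text{ not simple}}\psi_e\le CNL^{-12}$. By Markov's inequality, outside an event of probability $C/\omega$, this sum is at most $N/\omega$ and $\sum_{e\text{ simple}}\psi_e^{3/2}\le\omega N$. These two bounds imply (12).

From now on we condition on $\mathcal F_\infty$, assume (12), and no longer restrict to $\mathcal E$. Only the independent variables $g_e$ and the trees remain random.

*Step 2: Where the outcome can change.* Call an extra edge *tight* if $g_e\le H$. This has probability at most $2qH$. Under the shift $s$, the *nominal time* of a kernel vertex $z$ is $\tau(z)-s_i$ in class $i$, and $\tau(z)$ on side $B$.

Consider a path from a source to $z$ other than the forest path. Let $e$ be its last extra edge, traversed from $y'$ to $y$. The path then climbs to a common ancestor $x$ of $y$ and $z$, and descends to $z$. In the reference timing it is late by at least

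$$\big(\tau(y')+\ell_e-\tau(y)\big)+2\big(\tau(y)-\tau(x)\big)\ \ge\ \max\big(g_e,\ t_e-\tau(x)\big).\tag{13}$$

It can compete with the forest path after the shift only if this is at most $H$. In that case $e$ is tight and $z\in\mathcal Z_e$. By Lemma 1, every kernel vertex outside the tight zones adopts the type of its side at its nominal time.

Let $F(s)$ be the number of core vertices adopting $A$. Define a nominal count $F^0(s)$ as follows. It includes the kernel vertices on side $A$ and the interiors of the edges within that side. For an extra edge from $y$ in class $i$ to $x$ on side $B$, it includes
$$\big\lceil(\ell_e+\tau(x)-\tau(y)+s_i)/2\big\rceil-1$$
vertices. The two counts agree on all edges that meet no tight zone.

Let $\chi_i$ be the number of extra edges between class $i$ and side $B$. The parities of their lengths are independent and have bias $O(q)$. Hence

$$\mathbb E\Big|F^0(s)-F^0(s')-\sum_i\tfrac12\chi_i(s_i-s_i')\Big|\le C(\sqrt N+qN)\le CN/\omega.\tag{14}$$

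Let the *region* $\mathcal R_e$ be the set of core vertices on edges meeting $\mathcal Z_e$. We have $\mathbb E|\mathcal R_e|^2\le C(\psi_e/q)^2$, also when given edges are conditioned to be tight.

Say that two extra edges *interact* if their zones intersect or are adjacent. A kernel vertex lies in at most $C\omega^4$ zones of small edges, since these zones are nested subtrees with at most $\omega^4$ vertices. By (12), at most $C\omega^5N$ interacting pairs include a small edge.

Discard every tight edge that is not small or that interacts with another tight edge. The expected total size of the discarded regions is at most

$$CqH\cdot\frac N{\omega q}+C\omega^5N(qH)^2\,\frac{\omega^4}q\le\frac{CNH}\omega.\tag{15}$$

*Step 3: The effect of one tight edge.* Let $e$ be a remaining tight edge. Its zone is the subtree of $x_e$, and all neighbors of the zone behave nominally. By (13), every competitive path into the zone reaches $x_e$ through its parent edge or through $e$, and then follows the forest.

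Call a small edge $e$ a *gate* if $x_e$ is on side $B$ and $y_e$ is in a class $i\in\{1,2\}$. If $e$ is not a gate, its zone keeps its type, because $s_1,s_2\ge1$. The adoption times in the zone are within $H$ of the nominal ones, so the region contributes $O(H\psi_e)$ to $F(s)-F^0(s)$.

For a gate, put $\sigma_e=\tau(y_e)+\ell_e-t_e$. By (F2), $\sigma_e-g_e$ is a known number in $\{0,1\}$. Let $J_e$ count the core vertices off $e$ that have a fastest reference path through $x_e$. There are three cases.

- If $s_i<\sigma_e$, the zone keeps type $B$, and the contribution is $O(H\psi_e)$.
- If $s_i>\sigma_e$, the whole zone adopts $A$, within $H$ steps of the nominal times. The contribution is $J_e+O(H\psi_e)$.
- If $s_i=\sigma_e$, then $x_e$ turns gray. The rest of the zone can be reached only through the other extra edges.

To evaluate the last case, delete $x_e$, its parent edge and $e$ from the region. Let each other extra edge from the zone to an outside vertex $y$ be a source, with the type of the side of $y$ and time $\tau(y)$. Write $D_A',D_B'$ for the resulting arrival times in the region. Let $J_e'\le J_e$ be the number of vertices counted by $J_e$ that satisfy $D'_A<D'_B$. The actual times of these sources are within $H$ of those just assigned.

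Call the gate *ambiguous* if some vertex of $\mathcal Z_e\setminus\{x_e\}$ has finite arrival times with $|D_A'-D_B'|\le H$. Suppose it is not. Then, at any core vertex with $|D_A'-D_B'|\le H$, the two fastest paths come from opposite ends of its kernel edge. Each edge has $O(H)$ such vertices. By Lemma 1, the contribution in the last case is $J_e'+O(H\psi_e)$.

The arrival time at a given zone vertex from a source edge $f$ of type $A$ equals $g_f$ plus a quantity independent of $g_f$. The time $D_B'$ at that vertex does not depend on $g_f$. So a gate is ambiguous with probability at most $CqH\omega^8$, independently of $g_e$. We discard the tight ambiguous gates as well. By the Cauchy–Schwarz inequality, their regions have expected total size at most

$$CN\cdot qH\cdot\frac{\omega^4}q\,(qH\omega^8)^{1/2}\le\frac{CNH}\omega.$$

The errors $O(H\psi_e)$, summed over tight edges, have expectation at most $CqH^2\omega N\le CNH/\omega$. For a gate of class $i$, put

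$$X_e=J_e\big(\mathbf 1_{\sigma_e<s_i}-\mathbf 1_{\sigma_e<s'_i}\big)+J'_e\big(\mathbf 1_{\sigma_e=s_i}-\mathbf 1_{\sigma_e=s'_i}\big).$$

This vanishes unless $e$ is tight, and $|X_e|\le2|\mathcal R_e|$. We have shown that

$$\mathbb E\Big|F(s)-F(s')-\big(F^0(s)-F^0(s')\big)-\sum_{\text{gates}}X_e\Big|\le\frac{CNH}\omega.\tag{16}$$

*Step 4: Summation.* The pair $(J_e,J_e')$ is independent of $\sigma_e$, and $\mathbb P(\sigma_e=j)=q(1+O(qH))$ for $1\le j\le H$. The two gray terms therefore cancel in expectation to leading order, and we never need to compute $J_e'$:

$$\mathbb EX_e=q\,(\mathbb EJ_e)(s_i-s_i')+O(qH^2\psi_e).$$

The variables $X_e$ and $X_f$ are independent unless $e$ and $f$ interact. Hence

$$\operatorname{Var}\sum X_e\le C\frac{\omega^8}{q^2}\big(NqH+\omega^5N(qH)^2\big)\le\frac{C\omega^8(NH)^2}{MH}\le C\Big(\frac{NH}\omega\Big)^2 .$$

Define
$$\kappa_i=\tfrac12\chi_i+q\sum\mathbb EJ_e,$$
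where the sum is over all extra edges with $x_e$ on side $B$ and $y_e$ in class $i$, and $J_e$ is defined as for gates. This does not depend on $H$. By (12), the edges that are not gates contribute $O(N/\omega)$ to it. Combining these estimates with (14) and (16),

$$\mathbb E\Big|F(s)-F(s')-\sum_i\kappa_i(s_i-s_i')\Big|\le\frac{CNH}\omega .$$

It remains to include the trees. Outside the tight regions, $O(NH)$ core vertices adopt $A$ under just one of $s$ and $s'$. By (12), the tight regions have expected total size $O(\omega NH)$. The trees are independent of the core, with mean $1/q$ and variance at most $q^{-3}$. Therefore $q(\Phi(s)-\Phi(s'))-(F(s)-F(s'))$ has second moment at most
$$C\omega NH/q\le C(NH/\omega)^2.$$
Markov's inequality completes the proof. ∎

**Theorem 5.** *Fix $\delta>0$. If $0<\varepsilon\le n^{-\delta}$ and $\varepsilon^4n\to\infty$, then whp the two-player, single-seed diffusion game on $G(n,(1+\varepsilon)/n)$ has exactly one pure-strategy Nash equilibrium, up to exchanging the players. In it, each player earns $(1+o(1))\varepsilon n$.*

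*Proof.* Take $u,v$ from Lemma 3. By Theorem 3, (9) and (10), it suffices to show that
$$\Psi(h,-h)<\Psi(0,0)\qquad\text{for all }1\le h\le Q/10,$$
for each of the six half-edges at $u$ and $v$. Consider one at $u$, with branch fraction $\alpha\le\frac12-\eta$.

Divide the range of $h$ into consecutive blocks $[h,h']$, and give each block a test vector $z$. If $h<2/\eta$, take $h'=h$ and $z=(h,-h)$. Otherwise take $h'=\lfloor(1+\eta)h\rfloor$ and $z=(h'+1,1-h)$. In the second case, every source of type $A$ starts strictly earlier under $z$ than under any move in the block. By Lemma 1, in both cases $\Psi(j,-j)\le\Psi(z)$ for all $j$ in the block. Also

$$\alpha z_1+(1-\alpha)z_2\le-\eta h.\tag{17}$$

For this block use the reference start with $t_0=h+1$, and put $\zeta=\eta/100$. Apply Lemma 5 three times:

- with $H=Q$, to $s=(Q,1)$ and $s'=(1,1)$;
- with $H=Q$, to $s=(1,Q)$ and $s'=(1,1)$;
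- with $H=5h$, to $s=z+(t_0,t_0)$ and $s'=(t_0,t_0)$.

By Lemma 4, the probability that one of these estimates fails for our pair is at most $C/\omega(5h)$. Since $N\ge n^{1/4}$, there are $O(L)$ blocks, and their left ends eventually grow geometrically. The total failure probability is therefore
$$O(M^{-1/10}+L^{-1})=o(1).$$

We now identify the slopes. Apply Lemma 2(i) to each side, advancing that side by one step to account for ties. Together with Lemma 1 and Lemma 3(b), this gives, for $s\in\{1,Q\}^2$,

$$\frac{\Phi(s)}{|\mathcal C|}=\frac{V(s)}{V(s)+W(v)}+O(L^{-99}),\qquad V(s)=W(u)e^{-\lambda t_0}\big(\alpha e^{\lambda s_1}+(1-\alpha)e^{\lambda s_2}\big).$$

Recall that $W(u)\sim W(v)$, $\lambda Q\sim L^{-40}$ and $q\lambda|\mathcal C|\sim\frac32N$. It follows that
$$q\big(\Phi(Q,1)-\Phi(1,1)\big)=\big(\tfrac38\alpha+o(1)\big)NQ,$$
and similarly in the second coordinate with $1-\alpha$. The first two applications of Lemma 5 thus give

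$$\big|\kappa_1-\tfrac38\alpha N\big|\le2\zeta N,\qquad\big|\kappa_2-\tfrac38(1-\alpha)N\big|\le2\zeta N.$$

The third application and (17) now yield

$$q\big(\Psi(z)-\Psi(0,0)\big)\le-\tfrac38\eta Nh+25\zeta Nh<0 .$$

So no short move is profitable, and $(u,v)$ is an equilibrium with probability at least $1-2\theta-o(1)$. Let $\theta\to0$ and apply Theorem 2. Uniqueness and the utilities follow from Theorem 3. ∎

## VII. Conclusion

We have studied pure equilibria of the two-player, single-seed diffusion game on $G(n,(1+\varepsilon)/n)$ for $|\varepsilon|\le n^{-\delta}$. With high probability, an equilibrium exists below the critical window, none exists for $n^{-1/3}\ll\varepsilon\ll n^{-1/4}$, and one exists, unique up to exchanging the players, for $\varepsilon\gg n^{-1/4}$. The second threshold concerns exact stability. On both sides of it, no deviation from the two best seeds gains more than a vanishing fraction of the utility.

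Several questions remain. One is to find the limiting probability of existence when $\varepsilon^3n$ or $\varepsilon^4n$ tends to a constant. Another is to extend Theorem 5 to more slowly decreasing $\varepsilon$ and to constant average degree. Finally, with three or more players the majority argument of Theorem 3 no longer fixes the seeds, and we do not know whether the threshold stays at $n^{-1/4}$.
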